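# The Sharp Limit of Delayed Acceptance in Elliptical Slice Sampling for Lipschitz Log-Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed acceptance elliptical slice sampling screens proposals with a cheap approximation of a costly likelihood. We determine how much it can gain over plain elliptical slice sampling when approximations are free and the log-likelihood is $\Lambda$-Lipschitz. In bounded dimension, the largest possible gain in spectral gap per likelihood evaluation is $(4+o(1))\log^2\Lambda$ as $\Lambda\to\infty$. The upper bound holds for any number of screening levels and needs no convexity. It is attained by a one-dimensional example with a single approximation. For effective sample sizes, the largest gain has the same order, with a constant between $4$ and $8$. An exact approximation is not optimal, since it gains at most $2\log\Lambda+11$. Finally, we give a target for which delayed acceptance Metropolis–Hastings needs fewer likelihood evaluations per effective sample than each of these slice samplers, by a factor of order at least $\Lambda/\log^3\Lambda$.

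## 1 Introduction

Bayesian inference with a Gaussian prior $\pi_0$ on $\mathbb R^d$ leads to targets
$$\pi(\mathrm dx)=\frac1Z\,\varrho(x)\,\pi_0(\mathrm dx),\qquad Z=\int\varrho\,\mathrm d\pi_0,$$
where the likelihood $\varrho\colon\mathbb R^d\to(0,\infty)$ is often expensive. Elliptical slice sampling (ESS) [2] is a tuning-free Markov chain method for such targets. Its shrinkage loop [3] evaluates $\varrho$ several times per transition.

Bitterlich, Rudolf and Sprungk [1] reduce this cost by factorizing $\varrho=\varrho_{\rm app}\widehat\varrho$ with a cheap function $\varrho_{\rm app}$. Their delayed acceptance sampler (DA-ESS) draws one slice height per factor and tests the cheap factor first. In two inverse problems they observe gains of up to $2.80$ and $6.40$ in effective samples per second. They leave quantitative bounds and the choice of $\varrho_{\rm app}$ open, and they point towards multilevel versions. We ask how large the gain can become with the best approximation and any number of screening levels.

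For Metropolis–Hastings (MH) with a fixed proposal, delayed acceptance (DA-MH) can only lower acceptance probabilities [4, 5]. Its gain is therefore at most the saving in cost per transition. A diffusion-limit analysis that includes retuning of the proposal is given in [6]. No such ordering is available for DA-ESS. It is a hybrid product slice sampler [7, 8, 9], and additional heights can make a slice sampler faster, as the Swendsen–Wang algorithm shows. The comparison theorems in [1, 10, 11] concern samplers that use the same slices, so they do not apply.

For plain ESS, reversibility and positivity are proved in [12], and geometric ergodicity in [13]. Campbell [14] computes the logarithmic cost of shrinkage exactly for slices that are intervals. We know of no earlier bound on the gain of DA-ESS.

#### Contributions and outline

Let $\log\varrho$ be $\Lambda$-Lipschitz, and count only evaluations of $\varrho$.

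- We prove that no factorization, with any number of factors, enlarges the Dirichlet form of ESS by more than a factor $(1+o(1))\log(\Lambda^2d^3)$. The cost per transition drops by at most a factor $2\log\Lambda+11$.
- We construct a one-dimensional example with two factors that attains both bounds at once, including their leading constants.
- For two factors in bounded dimension, we show that approximations whose logarithmic error has oscillation at most $\eta=o(\log\Lambda)$ have largest gain $(2+o(1))(1+\eta)\log\Lambda$ in spectral gap per evaluation.
- We show that DA-MH is subject to no such polylogarithmic limit relative to ESS.

Section 2 defines the samplers and the efficiency criteria. Section 3 states the upper bounds and Section 4 the examples. Section 5 discusses what remains open. The longer proofs are in Appendix A.

#### Notation and Setting

ESS commutes with invertible linear maps, so we take $\pi_0=\mathrm N(0,I_d)$. For a prior $\mathrm N(0,\Sigma)$, Lipschitz constants thus refer to the norm $\|\Sigma^{-1/2}x\|$. The letter $C$ denotes absolute constants that may change from line to line. We write $\operatorname{osc}\psi=\sup\psi-\inf\psi$.

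For a $\pi$-reversible kernel $K$ and $f\in L^2_\pi$ let
$$\mathcal E(K,f)=\frac12\iint(f(x)-f(y))^2K(x,\mathrm dy)\pi(\mathrm dx),\qquad \operatorname{gap}(K)=\inf_f\frac{\mathcal E(K,f)}{\operatorname{Var}_\pi f}.$$
The asymptotic variance $V(f,K)\in[0,\infty]$ of the path average satisfies the standard identity (cf. [17])
$$V(f,K)+\operatorname{Var}_\pi f=2\sup_{g\in L^2_\pi}\big\{2\operatorname{Cov}_\pi(f,g)-\mathcal E(K,g)\big\}.\tag{1}$$
For non-constant $f$ this implies
$$\frac{2\operatorname{Var}_\pi f}{\mathcal E(K,f)}-1\le\frac{V(f,K)}{\operatorname{Var}_\pi f}\le\frac2{\operatorname{gap}(K)}.\tag{2}$$

## 2 Delayed Acceptance Elliptical Slice Sampling

### 2.1 Transition Mechanism

A *factorization* is a representation $\varrho=\varrho_1\cdots\varrho_k$ with lower semicontinuous factors $\varrho_i\colon\mathbb R^d\to(0,\infty)$. Only the last factor is costly. We write
$$p(\theta)=\cos(\theta)\,x+\sin(\theta)\,v .$$

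**Algorithm 1** (DA-ESS with $k$ levels). *Input:* current state $x$.

1. Draw independently $t_i\sim\mathrm U(0,\varrho_i(x))$ for $i\le k$, $v\sim\pi_0$ and $\theta\sim\mathrm U(0,2\pi)$.
2. Set the bracket $(\theta_{\min},\theta_{\max})\leftarrow(\theta-2\pi,\theta)$.
3. Test $\varrho_i(p(\theta))>t_i$ for $i=1,\dots,k$, stopping at the first failure. If all tests succeed, return $p(\theta)$.
4. If $\theta<0$, set $\theta_{\min}\leftarrow\theta$, and otherwise set $\theta_{\max}\leftarrow\theta$. Draw $\theta\sim\mathrm U(\theta_{\min},\theta_{\max})$ and go to step 3.

We denote the kernel by $P_{\rm DA}$, and by $P$ in the case $k=1$ of plain ESS. The sampler of [1] has the factors $(\varrho_{\rm app},\widehat\varrho)$.

On a non-empty open subset of the circle, the shrinkage loop terminates almost surely and is reversible with respect to the uniform distribution [12, Lemma 2.7 and Theorem 2.10]. Together with the rotation invariance of $\pi_0\otimes\pi_0$, this makes $P_{\rm DA}$ a $\pi$-reversible kernel, as in [1, Proposition 6].

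**Remark 1** (Initial bracket). Step 2 is the bracket of [2, 12], on which the reversibility proof in [1] relies. The pseudocode in [1, Algorithm 5] starts from $(-\pi,\pi)$ instead. That variant is not reversible on the circle. Indeed, remove an arc of length $\varepsilon$ around $0$ from the circle. Its transition density from $a\in(0,\pi)$ to $b\in(0,\pi)$ is then $\frac1{2\pi}\big(1+\frac{\varepsilon}{a+\pi}\big)+O(\varepsilon^2)$, which is not symmetric in $a$ and $b$.

### 2.2 Relative Efficiency

Let $N(K)$ be the mean number of costly evaluations per transition in stationarity. The value at the current state is stored and not counted. The accepted point has to pass the last test, so $N(P_{\rm DA})\ge1$. For non-constant $f\in L^2_\pi$ define
$$\operatorname{eff}(f)=\frac{V(f,P)}{V(f,P_{\rm DA})}\cdot\frac{N(P)}{N(P_{\rm DA})},\qquad \operatorname{eff}_{\rm gap}=\frac{\operatorname{gap}(P_{\rm DA})}{\operatorname{gap}(P)}\cdot\frac{N(P)}{N(P_{\rm DA})}.$$
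The first quantity is the relative efficiency of [1, Section 5] when all operations except evaluations of $\varrho$ are free. Charging for the approximations can only lower it.

## 3 Upper Bounds on the Relative Efficiency

**Assumption 1.** The function $\log\varrho$ is $\Lambda$-Lipschitz on $\mathbb R^d$, where $\Lambda\ge2$.

For logistic regression with $m$ bounded data points, this holds with $\Lambda=O(m)$. For a bounded Lipschitz forward map with Gaussian noise of variance $\sigma^2$, as in [1, Section 5.1], it holds with $\Lambda=O(\sigma^{-2})$. The assumption places no restriction on the individual factors. It implies $\operatorname{gap}(P)>0$ (Lemma 10), so both efficiencies are well defined.

**Theorem 1.**

(a) *Let Assumption 1 hold and set $\mu=\log(\Lambda^2d^3)$. For every $k$, every factorization and every $f\in L^2_\pi$,*
$$\mathcal E(P_{\rm DA},f)\le\big(\mu+C\mu^{2/3}\big)\,\mathcal E(P,f).$$

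(b) *If $k=2$ and $\operatorname{osc}\log\widehat\varrho\le\eta$, then $\mathcal E(P_{\rm DA},f)\le(1+\eta)\,\mathcal E(P,f)$ for every $f\in L^2_\pi$. This part does not need Assumption 1.*

The proof is in Appendix A.2. It arranges all possible brackets in one random tree. No generation of the tree contributes more to DA-ESS than the whole Dirichlet form of ESS. After about $\mu$ generations, $\varrho$ is nearly constant on a typical bracket, and all later generations together contribute only a bounded multiple of that form.

**Proposition 2.** *Under Assumption 1 we have $N(P)\le2\log\Lambda+11$ in every dimension.*

The proof is in Appendix A.3.

**Corollary 3.** *Let Assumption 1 hold, and let $\kappa$ be the factor from Theorem 1(a), or from Theorem 1(b) if that part applies. Then, for all non-constant $f\in L^2_\pi$,*
$$\operatorname{eff}_{\rm gap}\le\kappa\,(2\log\Lambda+11),\qquad \operatorname{eff}(f)\le\Big(1+\frac{\operatorname{Var}_\pi f}{V(f,P_{\rm DA})}\Big)\kappa\,(2\log\Lambda+11).$$
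*Moreover, $\operatorname{Var}_\pi f/V(f,P_{\rm DA})\le1$.*

*Proof.* By (1), the bound $\mathcal E(P_{\rm DA},\cdot)\le\kappa\,\mathcal E(P,\cdot)$ gives
$$V(f,P)+\operatorname{Var}_\pi f\le\kappa\big(V(f,P_{\rm DA})+\operatorname{Var}_\pi f\big).$$
Both efficiency bounds now follow from Proposition 2 and $N(P_{\rm DA})\ge1$. The last claim follows from (2) and $\mathcal E(P_{\rm DA},f)\le\operatorname{Var}_\pi f$, see (7). ∎

## 4 Sharpness of the Bounds

### 4.1 An Extremal Approximation

**Example 1.** Let $d=1$, let $\Lambda$ be large, and set $\lambda=\log\Lambda$ and $w=\lambda^6/\Lambda$. Choose parameters
$$0\le\eta\le\lambda^2,\qquad \max\{\log(1/w),\ \eta+3\log\lambda\}\le L\le\lambda^3.\tag{3}$$
Put $w'=w+L/\Lambda$, $A=[-w,w]$, $A'=(-w',w')$ and
$$\log\varrho(x)=\min\{L,\ \Lambda(w'-|x|)_+\}.$$
Thus $\varrho=e^L$ on $A$ and $\varrho=1$ outside $A'$.

Let $r_0$ and $r_1$ be the even multiples of $w$ closest to $\lambda^{20}w$ and $\lambda^{-3}$, respectively. On $H=\{r_0<|x|<r_1\}$ let $h(x)=\operatorname{dist}(x/w,2\mathbb Z)\in[0,1]$, and let $h=0$ elsewhere. Define
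$$\varrho_{\rm app}=\varrho\,e^{\eta h},\qquad\widehat\varrho=e^{-\eta h}.$$
The logarithms of $\varrho$, $\varrho_{\rm app}$ and $\widehat\varrho$ are $\Lambda$-Lipschitz, and $\operatorname{osc}\log\widehat\varrho=\eta$.

The idea is as follows. From the peak $A$, shrinkage proposes about $2\lambda$ points with $\varrho=1$ before it finds the peak again. For ESS they all lie in the slice, or all lie outside it, so the chain escapes with probability about $e^{-L}$. For DA-ESS, each such point lies in the slice when the pair of heights falls into a rectangle of area one. The oscillation of $h$ gives these rectangles very different shapes. For large $\eta$ they hardly overlap, and the escape probabilities add up.

**Theorem 4.** *In Example 1 let $f=\mathbb 1_{A'}$ and $\kappa_\eta=1+\frac{2\lambda\eta}{2\lambda+\eta}$. As $\Lambda\to\infty$, uniformly over the parameters in (3),*
$$\min\{\operatorname{eff}_{\rm gap},\operatorname{eff}(f)\}\ge(2-o(1))\,\pi(A)\,\kappa_\eta\,\lambda .$$

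The proof is in Appendix A.4. For $L=\lambda^3$ we have $\pi(A)\to1$. Combining this case with Corollary 3 gives the main result.

**Corollary 5.** *Fix $d_0\in\mathbb N$. Take suprema over all $d\le d_0$, all $\varrho$ satisfying Assumption 1, and the factorizations specified below. As $\Lambda\to\infty$:*

(a) *Over all factorizations, and also over those with $k=2$,*
$$\sup\operatorname{eff}_{\rm gap}=(4+o(1))\log^2\Lambda,$$
$$(4-o(1))\log^2\Lambda\le\sup\,\sup_f\operatorname{eff}(f)\le(8+o(1))\log^2\Lambda .$$

(b) *Over the factorizations with $k=2$ and $\operatorname{osc}\log\widehat\varrho\le\eta$, where $\eta=o(\log\Lambda)$,*
$$\sup\operatorname{eff}_{\rm gap}=(2+o(1))(1+\eta)\log\Lambda .$$

**Remark 2.** The exact approximation $\varrho_{\rm app}=\varrho$ gives $P_{\rm DA}=P$ and $N(P_{\rm DA})=1$. Its gain is $N(P)\le2\log\Lambda+11$, so in Example 1 an inexact approximation beats it by an unbounded factor.

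This does not depend on $f$ describing a rare event. For $L=\log(1/w)$ and $\eta=\lambda/2$, both $\pi(A)$ and $\pi(A')$ tend to $0.44\ldots$, and Theorem 4 gives $\operatorname{eff}(\mathbb 1_{A'})\ge\frac13\log^2\Lambda$ for large $\Lambda$.

### 4.2 Comparison with Delayed Acceptance Metropolis–Hastings

By [1, Theorem 5], ideal delayed acceptance slice sampling dominates DA-MH per transition, provided the proposal is positive and $\pi_0$-reversible. For DA-ESS, measured per costly evaluation, the comparison can go the other way by a polynomial factor.

**Proposition 6.** *Let $d=1$, $\varrho(x)=\exp(-\Lambda\,\big||x|-1\big|)$ and $f=\operatorname{sign}$. Let $M_{\rm DA}$ be DA-MH with $\varrho_{\rm app}=\varrho$ and proposals drawn from $\pi_0$. For large $\Lambda$ and every factorization used in $P_{\rm DA}$,*
$$N(M_{\rm DA})\,V(f,M_{\rm DA})\le C,\qquad N(P_{\rm DA})\,V(f,P_{\rm DA})\ge\frac{\Lambda}{C\log^3\Lambda}.$$

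The proof is in Appendix A.5. Here DA-MH makes at least of order $\Lambda$ cheap evaluations per costly one, so its advantage requires a very cheap approximation.

## 5 Discussion

For Lipschitz log-likelihoods, neither better approximations nor further screening levels can give DA-ESS more than a polylogarithmic advantage over ESS. Larger gains require other uses of the approximation, such as coarse subchains, a different reference measure, or the control variates suggested in [1]. Our bounds do not cover these.

Three questions remain open. We do not know whether the dependence on $d$ in Theorem 1(a) is needed. For individual observables we have not determined the constant between $4$ and $8$. We have also not treated the stepping-out phase of the hit-and-run and Gibbsian polar samplers in [1].

## Appendix A Proofs

### A.1 The Shrinkage Tree

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with Lebesgue measure $|\cdot|$. We build a random tree of *cells*. Generation $1$ consists of $\mathbb T$. Given the earlier generations, each cell $I$ receives an independent *mark* $u_I\sim\mathrm U(I)$. The children of $I$ are the components of $I\setminus\{u_I\}$.

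A fixed $a\in\mathbb T$ almost surely lies in exactly one cell $I_n(a)$ of generation $n$. These cells and their marks have the law of the brackets and proposals of the shrinkage loop started at $a$ and never stopped. The tree thus couples the unstopped sequences of [12] for all starting points.

**Lemma 7.** *Consider unstopped shrinkage from $0$, and let $\ell_n=|I_n(0)|$.*

(a) *We have $\ell_1=\ell_2=2\pi$. For $j\ge0$, the length $\ell_{j+3}$ has density $\frac2\ell\,\mathbb P\big(\mathrm{Poi}(2\log\frac{2\pi}\ell)=j\big)$ on $(0,2\pi)$. These densities sum to $2/\ell$. For measurable functions $\Xi\ge0$ of arcs, with arcs of length $2\pi$ identified with $\mathbb T$,*
$$\mathbb E\sum_{I\text{ in generation }n}\Xi(I)=\mathbb E\Big[\frac1{\ell_n}\int_{\mathbb T}\Xi\big((a,a+\ell_n)\big)\,\mathrm da\Big].\tag{4}$$

(b) *Let $S\subseteq\mathbb T$ be measurable and $0<\theta_0\le\pi$. The probability that some proposal falls into $S$ while its bracket is not contained in $(-\theta_0,\theta_0)$ is at most $2|S|/\theta_0$.*

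(c) *The proposals contain a Poisson process of intensity $\mathrm d\theta/|\theta|$ on $(-\pi,\pi)$. We call its points records.*

*Proof.* (a) Let $n\ge2$. By rotation invariance, the pairs (left endpoint, length) of generation $n$ have an intensity of the form $\mathrm da\,\nu_n(\mathrm d\ell)$. Restricting to cells that contain $0$ shows that $\ell_n$ has law $\ell\,\nu_n(\mathrm d\ell)$, which gives (4). It also shows that, given $\ell_n$, the point $0$ is uniformly placed in $I_n(0)$. Hence $\ell_{n+1}/\ell_n$ is independent of $\ell_n$ and has density $2z$ on $(0,1)$. So $\log(2\pi/\ell_{j+3})$ has a gamma law with shape $j+1$ and rate $2$.

(b) Generate the proposals from independent uniform points on $\mathbb T$, discarding points outside the current bracket. The bracket lies in $(-\theta_0,\theta_0)$ once both $(0,\theta_0)$ and $(-\theta_0,0)$ have been hit. For each of these arcs, $S$ is hit no later than the arc with probability at most $|S|/\theta_0$.

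(c) The successive minima of the points in $(0,\pi)$ are never discarded. Their ratios are independent and uniform, so they form a Poisson process of intensity $\mathrm d\theta/\theta$. The same holds independently for the successive maxima in $(-\pi,0)$. ∎

Fix $g\in L^2(\mathbb T)$ and put $W(B)=\min_c\int_B(g-c)^2$. For disjoint sets $B_i\subseteq B$ we have
$$\sum_iW(B_i)\le W(B).\tag{5}$$
For open $B\subseteq\mathbb T$ let $b(a)$ be the output of shrinkage on $B$ started at $a$. Define
$$D(B)=\frac12\int_B\mathbb E\big(g(a)-g(b(a))\big)^2\mathrm da,\qquad \Psi(I,B)=\frac1{2|I|}\iint_{(I\cap B)^2}(g(a)-g(b))^2\,\mathrm da\,\mathrm db .$$

A family $\mathcal A$ of cells is *predictable* if the membership of a cell is determined by the marks of earlier generations. Since $\Psi(I,B)=W(I\cap B)\,|I\cap B|/|I|$, integrating out $u_I$ gives
$$\mathbb E\sum_{I\in\mathcal A}\frac{\mathbb 1_B(u_I)}2\int_{I\cap B}(g-g(u_I))^2=\mathbb E\sum_{I\in\mathcal A}\Psi(I,B)=\mathbb E\sum_{I\in\mathcal A}\mathbb 1_B(u_I)\,W(I\cap B)\tag{6}$$
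for every predictable family.

Call a cell *$B$-terminal* if its mark lies in $B$ and no mark of an ancestor does. The $B$-terminal cells are disjoint. Every cell whose mark lies in $B$ is contained in one of them.

**Lemma 8.** *Let $B'\subseteq B\subseteq\mathbb T$ be open.*

(a) $D(B)=\mathbb E\sum_{I\ B\text{-terminal}}W(I\cap B)\le W(B)$.

(b) $D(B')\le D(B)$.

(c) *If $\mathcal A$ is a predictable family of disjoint cells, then $\mathbb E\sum_{I\in\mathcal A}\Psi(I,B)\le D(B)$.*

*Proof.* Shrinkage from $a$ returns the mark of the $B$-terminal cell containing $a$. Apply (6) to the cells none of whose ancestors has a mark in $B$. This gives the identity in (a), and (5) gives the inequality.

For (b), group the $B'$-terminal cells by the $B$-terminal cell containing them, and use (5) and (a). For (c), group the cells of $\mathcal A$ with $u_I\in B$ in the same way, and use the last expression in (6). ∎

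We now pass to $\mathbb R^d$. Given $f\in L^2_\pi$ and $(x,v)$, set $g=f\circ p$ and
$$B_t=\{a\in\mathbb T:\varrho_i(p(a))>t_i\text{ for all }i\},\qquad t\in(0,\infty)^k.$$
Write $\operatorname{Av}[\,\cdot\,]=\frac1{2\pi Z}\iint\cdot\ \pi_0(\mathrm dx)\pi_0(\mathrm dv)$. For every $a$, the map $(x,v)\mapsto(p(a),p'(a))$ preserves both $\pi_0\otimes\pi_0$ and $\|x\|^2+\|v\|^2$. As $\varrho$ is bounded away from zero on each ellipse, $g\in L^2(\mathbb T)$ for almost all $(x,v)$. Averaging over $a$ and using Lemma 8(a), we obtain for every constant $c$
$$\mathcal E(P_{\rm DA},f)=\operatorname{Av}\Big[\int D(B_t)\,\mathrm dt\Big],\qquad \int D(B_t)\,\mathrm dt\le\int_{\mathbb T}(g-c)^2\,\varrho\circ p .\tag{7}$$

Let $\omega(x,y)=\prod_i\min\{\varrho_i(x),\varrho_i(y)\}$, and define
$$\Psi_{\rm DA}(I)=\int\Psi(I,B_t)\,\mathrm dt=\frac1{2|I|}\iint_{I^2}\omega(p(a),p(b))\,(g(a)-g(b))^2\,\mathrm da\,\mathrm db,$$
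$$J_{\rm DA}(\theta)=\frac1{2Z}\iint\omega(x,p(\theta))\,\big(f(x)-f(p(\theta))\big)^2\,\pi_0(\mathrm dx)\pi_0(\mathrm dv),$$
$$m_{\rm DA}(\ell)=\operatorname{Av}\Big[\frac1\ell\int_{\mathbb T}\Psi_{\rm DA}\big((a,a+\ell)\big)\mathrm da\Big]=\int_{-1}^1(1-|z|)\,J_{\rm DA}(\ell z)\,\mathrm dz .$$
For $k=1$ we drop the subscript. Since $\omega(x,y)\le\min\{\varrho(x),\varrho(y)\}$, we have $\Psi_{\rm DA}(I)\le\Psi(I)$. By periodicity, $m_{\rm DA}(2\pi)$ is the mean of $J_{\rm DA}$ over $\mathbb T$.

**Lemma 9.** *For every factorization, including $k=1$, and every $n$,*
$$\mathbb E\,m_{\rm DA}(\ell_n)\le\mathcal E(P_{\rm DA},f).\tag{8}$$
*For $0<\delta\le1$ and $\nu=2\log(2\pi/\delta)$,*
$$2m_{\rm DA}(2\pi)+\int_\delta^{2\pi}m_{\rm DA}(\ell)\,\frac{2\,\mathrm d\ell}\ell\le(\nu+9\nu^{2/3})\,\mathcal E(P_{\rm DA},f).\tag{9}$$

*Proof.* For (8), apply Lemma 8(c) to generation $n$, integrate over $t$, and use (4) and (7).

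For (9), let $n_0=\lceil\nu+\nu^{2/3}\rceil$ and sum (8) over $n\le n_0+2$. By Lemma 7(a) and Cantelli's inequality, the densities of $\ell_3,\dots,\ell_{n_0+2}$ at any $\ell\ge\delta$ sum to at least
$$\frac2\ell\,\mathbb P(\mathrm{Poi}(\nu)<n_0)\ge\frac2\ell\cdot\frac1{1+\nu^{-1/3}}.$$
Finally, $(n_0+2)(1+\nu^{-1/3})\le\nu+9\nu^{2/3}$. ∎

### A.2 Proof of Theorem 1

We first control very large ellipses. The passage from a drift condition to a Poincaré inequality follows the method of [15, 16].

**Lemma 10.** *Under Assumption 1 we have $\operatorname{gap}(P)>0$. Moreover, there is $R\le C\Lambda d^{3/2}$ such that every $f\in L^2_\pi$ admits a constant $c$ with*
$$\iint_{\|x\|^2+\|v\|^2>R^2}(f(x)-c)^2\,\pi(\mathrm dx)\pi_0(\mathrm dv)\le50\,\mathcal E(P,f).$$

*Proof.* Let $\phi(x)=\exp(\|x\|^2/(100d))$, so that $\pi_0(\phi)\le1.03$. Let $R_0=10^4\Lambda d$ and $Y=\{\|x\|\le R_0\}$.

*Drift.* We have $\phi(p(\theta))=\phi(x)\phi(v)/\phi(p'(\theta))$. Hence $P\phi\le1.03\,\phi$ everywhere.

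Now let $x\notin Y$ and $\theta_0=100\sqrt d/\|x\|\le0.01$. With probability at least $3/(4e)>1/4$, both $\|v\|\le2\sqrt d$ and $t<\varrho(x)/e$ hold. In that case
$$\|p(\theta)-x\|\le5200\,d/\|x\|\le1/\Lambda\qquad\text{for }|\theta|\le\theta_0 .$$
So the slice, and with it every bracket, contains $[-\theta_0,\theta_0]$.

Given the last bracket, the accepted angle is therefore uniform on a set of measure at least $2\theta_0$. With conditional probability at least $1/2$, its distance from $\{0,\pi\}$ is at least $\theta_0/4$. Then $|\sin\theta|\ge\theta_0/5$, so $\|p'(\theta)\|\ge18\sqrt d$ and $\phi(p'(\theta))\ge e^3$. It follows that
$$P\phi(x)\le\Big(1.03-\frac{1-e^{-3}}8\Big)\phi(x)\le0.92\,\phi(x).$$
With $b=\max_Y\phi$ we obtain $\phi-P\phi\ge0.08\,\phi-b\,\mathbb 1_Y$ on $\mathbb R^d$.

*Local inequality.* Let $x,y\in Y$ and $\theta\in[\pi/4,3\pi/4]$. The $\pi_0$-density of $p(\theta)$ at $y$ is at least $e^{-4R_0^2}$, and $\min\{\varrho(x),\varrho(y)\}\ge e^{-R_0^2}\varrho(x)$. Also $\pi_0(Y)\ge1/2$. Let $c$ be the $\pi_0$-average of $f$ over $Y$. Then (8) with $n=1$ and Jensen's inequality give
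$$\int_Y(f-c)^2\mathrm d\pi\le16e^{5R_0^2}\,\mathcal E(P,f).$$

*Combination.* Put $\beta=16e^{5R_0^2}b$, $\psi=\phi+\beta$ and $\bar f=f-c$. We have
$$2\bar f(x)\bar f(y)\le\bar f(x)^2\frac{\psi(y)}{\psi(x)}+\bar f(y)^2\frac{\psi(x)}{\psi(y)}.$$
By reversibility, this gives $\int(1-P\psi/\psi)\bar f^2\mathrm d\pi\le\mathcal E(P,f)$. Therefore
$$0.08\int\frac\phi{\phi+\beta}\,\bar f^2\,\mathrm d\pi\le\mathcal E(P,f)+\frac b\beta\int_Y\bar f^2\,\mathrm d\pi\le2\,\mathcal E(P,f).$$
Since $\phi\ge1$, this proves $\operatorname{gap}(P)>0$.

Define $R$ by $\exp(R^2/(100d))=1.03\,\beta$, so that $R\le C\Lambda d^{3/2}$. By Markov's inequality,
$$\pi_0\{v:\|x\|^2+\|v\|^2>R^2\}\le\min\Big\{1,\frac{\phi(x)}\beta\Big\}\le\frac{2\phi(x)}{\phi(x)+\beta}.$$
The claim follows. ∎

*Proof of Theorem 1(a).* Abbreviate $\mathcal E=\mathcal E(P,f)$. Let $\delta=(C_1\Lambda d^{3/2}\sqrt{\log\Lambda})^{-1}$, with an absolute constant $C_1$ so large that
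$$\delta\le\min\Big\{\frac1R,\frac1{2\Lambda}\Big\}\quad\text{and}\quad e\,2^d\exp\Big(-\frac1{16\Lambda^2\ell^2}\Big)\le\ell^2\ \text{ for all }\ell\in(0,\delta].\tag{10}$$
Then $\nu=2\log(2\pi/\delta)=\mu+\log\log\Lambda+O(1)$.

On a given ellipse, call a cell *tame* if $\log\varrho\circ p$ has oscillation at most $1$ on it. Call it *wild* otherwise. By (7) and Lemma 8(a),
$$\mathcal E(P_{\rm DA},f)=\operatorname{Av}\Big[\int\mathbb E\sum_{I\ B_t\text{-terminal}}W(I\cap B_t)\,\mathrm dt\Big].$$
We bound four contributions, which together cover this expression.

*1. Large ellipses.* By (7) and Lemma 10, the ellipses with $\|x\|^2+\|v\|^2>R^2$ contribute at most $50\,\mathcal E$.

*2. Tame cells.* Let $\mathcal A$ be the family of tame cells without a tame ancestor. It is predictable, consists of disjoint cells, and does not depend on $t$. By (5), the tame terminal cells contribute at most $\sum_{I\in\mathcal A}W(I\cap B_t)$ to the inner sum. For tame $I$,
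$$\int W(I\cap B_t)\,\mathrm dt\le\sup_I(\varrho\circ p)\,W(I)\le e\inf_I(\varrho\circ p)\,W(I)\le e\,\Psi(I).$$
Lemma 8(c), applied to the slices of plain ESS, bounds the total contribution by $e\,\mathcal E$.

*3. Long wild cells.* The wild cells of any given range of lengths form a predictable family. By (6) and $\Psi_{\rm DA}\le\Psi$, its terminal cells contribute at most $\mathbb E\sum\Psi(I)$, where the sum runs over the whole family. By Lemma 7(a) and (9), the cells longer than $\delta$ therefore contribute at most
$$2m(2\pi)+\int_\delta^{2\pi}m(\ell)\,\frac{2\,\mathrm d\ell}\ell\le(\nu+9\nu^{2/3})\,\mathcal E .$$

*4. Short wild cells on the remaining ellipses.* Let $I$ be a wild arc of length $\ell\le\delta$, and let $\|x\|^2+\|v\|^2\le R^2$. By Assumption 1, $\|p'\|\ge1/(\Lambda\ell)$ somewhere on $I$. Since $\|p''\|\le R$, condition (10) gives $\|p'\|\ge1/(2\Lambda\ell)$ on all of $I$.

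Parametrize the pairs in $I^2$ by their midpoint $a$ and their difference $\theta$. With $(\xi,\zeta)=(p(a),p'(a))$, the two points on the ellipse are
$$\cos(\theta/2)\,\xi\pm\sin(\theta/2)\,\zeta .$$
Let $\Gamma_\theta$ be their joint law when $(\xi,\zeta)\sim\pi_0\otimes\pi_0$. Then $J(\theta)$ is the $\Gamma_\theta$-integral of a non-negative function that does not depend on $\theta$. For $0<|\theta|\le1/2$,
$$\frac{\mathrm d\Gamma_\theta}{\mathrm d\Gamma_{2\theta}}=(2\cos\theta)^d\exp\Big(\frac{\|\xi\|^2}2\Big(\frac{\cos^2(\theta/2)}{\cos^2\theta}-1\Big)-\frac{\|\zeta\|^2}2\Big(1-\frac1{4\cos^2(\theta/2)}\Big)\Big),$$
which is at most $2^d\exp(\theta^2\|\xi\|^2-\|\zeta\|^2/4)$.

For the pairs under consideration, $|\theta|\,\|\xi\|\le1$ and $\|\zeta\|\ge1/(2\Lambda\ell)$. By (10), the density ratio is then at most $\ell^2$. So these pairs contribute at most $\ell^2J(2\theta)$ to $J(\theta)$. By Lemma 7(a) and (8), the total contribution is at most
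$$\int_0^\delta\ell^2\,m(2\ell)\,\frac{2\,\mathrm d\ell}\ell=\int_0^{2\delta}\frac\ell2\,m(\ell)\,\mathrm d\ell\le\pi^2\,\mathbb E\,m(\ell_3)\le\pi^2\,\mathcal E .$$
Here we used that $\ell_3$ has density $\ell/(2\pi^2)$.

Adding the four bounds gives the factor $\nu+9\nu^{2/3}+63\le\mu+C\mu^{2/3}$. ∎

*Proof of Theorem 1(b).* Multiplying the two factors by reciprocal constants does not change $P_{\rm DA}$, so we may assume $1\le\widehat\varrho\le e^\eta$. Denote the heights for $\varrho_{\rm app}$ and $\widehat\varrho$ by $s$ and $t$. The slice $B_{(s,t)}$ is empty for $t\ge e^\eta$, and it is always contained in $\{\varrho\circ p>s\max\{t,1\}\}$. By Lemma 8(b),
$$\iint D(B_{(s,t)})\,\mathrm ds\,\mathrm dt\le\int_0^{e^\eta}\frac{\mathrm dt}{\max\{t,1\}}\int_0^\infty D(\{\varrho\circ p>u\})\,\mathrm du .$$
The first integral on the right equals $1+\eta$. Now apply (7). ∎

### A.3 Proof of Proposition 2

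Let $(x,v)\sim\pi\otimes\pi_0$, and let $\psi$ be $\Lambda$-Lipschitz. We claim that
$$\mathbb E|\psi(p(\theta))-\psi(x)|\le\Lambda|\theta|\,(1+\Lambda|\theta|).\tag{11}$$
By mollification we may assume that $\psi$ is smooth. Given $p(a)=\xi$, the vector $\zeta=p'(a)$ has a $\pi_0$-density proportional to $\varrho(\cos(a)\xi-\sin(a)\zeta)$. The logarithm of this density is $\Lambda|a|$-Lipschitz.

Let $\tau^2$ be the conditional second moment of $\zeta$ in a unit direction. Gaussian integration by parts gives $\tau^2\le1+\Lambda|a|\tau$, so $\tau\le1+\Lambda|a|$. Hence
$$\mathbb E\big|\nabla\psi(p(a))^\top p'(a)\big|\le\Lambda(1+\Lambda|a|).$$
Integrating over $a$ proves (11).

Suppose that all $\log\varrho_i$ are $\Lambda$-Lipschitz. Given $(x,v)$, test $i$ fails at the angle $\theta$ with probability at most $|\log\varrho_i(p(\theta))-\log\varrho_i(x)|$. By (11), a fixed angle $\theta$ lies outside the slice with probability at most $\min\{1,2k\Lambda|\theta|\}$.

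The unstopped proposals are independent of $(x,v,t)$, and the $n$th one lies within distance $\ell_n$ of $0$. So the number $T$ of proposals in a stationary transition satisfies
$$\mathbb P(T>n)\le\mathbb E\min\{1,2k\Lambda\ell_n\}.\tag{12}$$
For $k=1$, Lemma 7(a) gives
$$N(P)=\mathbb ET\le3+\int_0^{2\pi}\min\{1,2\Lambda\ell\}\,\frac{2\,\mathrm d\ell}\ell=5+2\log(4\pi\Lambda)\le2\log\Lambda+11.\qquad∎$$

### A.4 Proof of Theorem 4

All estimates below are uniform over (3). We have $Z\ge1$, $w'\le(1+\lambda^{-3})w$ and $\pi(A'\setminus A)\le\lambda^{-3}$. Since $e^Lw\ge1$, the mass $\pi(A)$ is bounded away from zero. Put
$$\gamma=\pi_0(A)/\pi(A)=\Lambda^{-1+o(1)},\qquad F=\{|y|\ge r_0\}.$$

Let $Q(x,\cdot)=\frac1{2\pi}\int_{\mathbb T}\mathrm N(x\cos\theta,\sin^2\theta)\,\mathrm d\theta$ be the law of the first proposal. This kernel is $\pi_0$-reversible, and
$$\sup_xQ(x,[-r_1,r_1])\le\frac1{2\pi}\int_{\mathbb T}\min\Big\{1,\frac{r_1}{|\sin\theta|}\Big\}\,\mathrm d\theta=o(1).\tag{13}$$

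Consider an ellipse with amplitude $\sigma=\sqrt{x^2+v^2}\ge r_0$, and set $\theta_0=r_0/(2\sigma)$. Then $|p(\theta)-x|\le r_0/2$ for $|\theta|\le\theta_0$, and $|p^{-1}(A')|\le2\pi w'/\sigma$. Let $\mathcal B$ be the event that an unstopped proposal lands in $A'$ while its bracket is not contained in $(-\theta_0,\theta_0)$. Lemma 7(b) gives
$$\mathbb P(\mathcal B)\le8\pi w'/r_0\le C\lambda^{-20}.\tag{14}$$

**Step 1: ESS leaves the peak slowly.** A move from $A'$ to its complement requires a height below $1$. Hence $Z\mathcal E(P,f)\le\pi_0(A')$. On the other hand, $Z\operatorname{Var}_\pi f=\pi(A')(1-\pi_0(A'))$. Therefore
$$\operatorname{gap}(P)\le\frac{\mathcal E(P,f)}{\operatorname{Var}_\pi f}\le(1+o(1))\,\gamma.\tag{15}$$

**Step 2: Costs.** Run ESS from $x\in A$. With probability $1-o(1)$, we have $|v|\ge1/\lambda$, the height is at least $1$, and $\mathcal B$ does not occur. In that case every record with $|\theta|\ge\theta_0$ is evaluated. The number of these records is Poisson with mean $2\log(\pi/\theta_0)\ge(2-o(1))\lambda$. By Chebyshev's inequality,
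$$N(P)\ge(2-o(1))\,\pi(A)\,\lambda.\tag{16}$$

For DA-ESS, denote the heights for $\varrho_{\rm app}$ and $\widehat\varrho$ by $s$ and $t$. Exactly one costly evaluation is made in each of the following cases.

- The state lies in $A$ and $s\ge e^\eta$. Then only points of $A'$ pass the first test, and they also pass the second.
- The state lies outside $A'\cup H$ and the first proposal lies outside $H$. Then that proposal is accepted.

The remaining cases have stationary probability at most
$$e^{\eta-L}+\pi(A'\setminus A)+2\pi_0(H)\le C\lambda^{-3}.$$
By (12) and $\mathbb E\ell_n=2\pi(2/3)^{n-2}$ for $n\ge2$, we have $\mathbb ET^2\le C\lambda^2$. The Cauchy–Schwarz inequality yields
$$N(P_{\rm DA})\le1+C\lambda^{-1/2}.\tag{17}$$

**Step 3: DA-ESS leaves the peak faster.** We show that
$$\varrho(x)P_{\rm DA}(x,F)\ge(1-o(1))\,\kappa_\eta\quad(x\in A),\qquad P_{\rm DA}(y,A)\le C\lambda^{-20}\quad(y\in F).\tag{18}$$
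From $y\in F$, any proposal in $A$ has $|\theta|>\theta_0$ and so causes $\mathcal B$. The second bound therefore follows from (14).

For the first bound let $x\in A$. Then $\varrho(x)P_{\rm DA}(x,F)$ is the Lebesgue integral, over $(s,t)\in(0,e^L)\times(0,1)$, of the conditional probability of ending in $F$. If $s<1$, a first proposal outside $[-r_1,r_1]$ is accepted. By (13), these heights contribute $1-o(1)$. This settles the case $\eta=0$.

For $\eta>0$ let $\varepsilon=\lambda^{-1/2}$, and consider the heights
$$s=e^{\eta u},\qquad t=e^{-\eta(u+z)},\qquad 0<u<1-\varepsilon,\quad z>0.$$
Here $\mathrm ds\,\mathrm dt=\eta^2e^{-\eta z}\mathrm du\,\mathrm dz$, so this region has area at most $\eta\le\lambda^2$. The part of the slice outside $A'$ is $S=\{u<h<u+z\}\subseteq H$. It fills the fraction $q=\min\{z,1-u\}\ge\min\{z,\varepsilon\}$ of each period of $h$ in $H$.

Let $|v|\ge1/\lambda$. For $|\theta|\le1/\lambda$ we have $p'(\theta)=(1+o(1))v$, so this arc is mapped injectively onto an interval containing $[-r_1,r_1]$. On the arc, $p(\theta)=(1+o(1))v\theta$ wherever $|p(\theta)|\ge r_0$. The number of records on the arc with $p(\theta)\in S$ is therefore Poisson with mean
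$$(1+o(1))\int_S\frac{\mathrm dy}{|y|}=(2+o(1))\,q\log\frac{r_1}{r_0}\ge\lambda'q .$$
Here $\lambda'=(2-o(1))\lambda$ can be chosen independently of $x,v,u,z$.

Each such record has $|\theta|>\theta_0$. If one exists and $\mathcal B$ does not occur, the output lies in $S\subseteq F$. This has probability at least
$$1-e^{-\lambda'q}-C\lambda^{-20}\ge(1-e^{-\lambda'\varepsilon})(1-e^{-\lambda'z})-C\lambda^{-20}.$$
We integrate over $v$, $u$ and $z$, using
$$\int_0^\infty\eta^2e^{-\eta z}(1-e^{-\lambda'z})\,\mathrm dz=\frac{\lambda'\eta}{\lambda'+\eta}.$$
Adding the contribution of $s<1$ proves (18).

**Step 4: Mixing on and off the peak.** Let $g\in L^2_\pi$ and $\mathcal D=Z\mathcal E(P_{\rm DA},g)$. Let $g_A$ be the $\pi_0$-average of $g$ over $A$. We show that, for some constant $c$,
$$\int_{A'}(g-g_A)^2\varrho\,\mathrm d\pi_0\le C\lambda\,\mathcal D,\qquad\int_{\mathbb R}(g-c)^2\,\mathrm d\pi_0\le C\lambda^{14}\,\mathcal D.\tag{19}$$

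Apply (9) to $g$ with $\delta=w$, and keep only the lengths $\ell\in[2w,4w]$. This gives $\frac Zw\int_{w/2}^wJ_{\rm DA}(\theta)\,\mathrm d\theta\le C\lambda\mathcal D$. For these $\theta$, and for $x\in A'$ and $y\in A$, the density of $p(\theta)$ at $y$ is at least $1/(Cw)$. Moreover $\omega(x,y)=\varrho(x)$. Jensen's inequality now gives the first bound in (19).

For the second bound, note that $\omega(x,y)\ge e^{-\eta|h(x)-h(y)|}$. By (8) with $n=1$,
$$\iint e^{-\eta|h(x)-h(y)|}(g(x)-g(y))^2\,Q(x,\mathrm dy)\pi_0(\mathrm dx)\le2\mathcal D.\tag{20}$$
Let $Y=[-1,1]$ and $j_0=\lceil\lambda^2\rceil$. Divide $Y$ into the bands
$$Y_j=\{x\in Y:j\le j_0h(x)\le j+1\},\qquad0\le j<j_0 .$$
Each band has $\pi_0$-measure at least $\lambda^{-5}/C$. The density of $Q$ is bounded below on $Y^2$, so (20) implies
$$\iint_{Y_i\times Y_j}(g(x)-g(y))^2\,\pi_0(\mathrm dx)\pi_0(\mathrm dy)\le C\mathcal D\qquad\text{for }|i-j|\le1.$$
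The $\pi_0$-averages $g_j$ of $g$ over the bands therefore satisfy
$$\int_{Y_j}(g-g_j)^2\mathrm d\pi_0\le C\lambda^5\mathcal D,\qquad(g_j-g_{j+1})^2\le C\lambda^{10}\mathcal D .$$
With $c=g_0$ we obtain $\int_Y(g-c)^2\mathrm d\pi_0\le C\lambda^{14}\mathcal D$.

To extend this to $\mathbb R$, put $\tilde g=(g-c)\mathbb 1_{\mathbb R\setminus H}$. This function lies in $L^2_{\pi_0}$ because $\varrho\ge1$. The Hermite polynomial of degree $j\ge1$ is an eigenfunction of $Q$ with eigenvalue $\frac1{2\pi}\int_{\mathbb T}\cos^j\theta\,\mathrm d\theta\le\frac12$. Together with (20) and (13), this gives
$$\operatorname{Var}_{\pi_0}\tilde g\le\iint(\tilde g(x)-\tilde g(y))^2Q(x,\mathrm dy)\pi_0(\mathrm dx)\le2\mathcal D+o(1)\,\pi_0(\tilde g^2).$$
Since $\pi_0(Y)\ge1/2$, we also have $\pi_0(\tilde g^2)\le C\operatorname{Var}_{\pi_0}\tilde g+C\int_Y\tilde g^2\,\mathrm d\pi_0$. Absorbing the $o(1)$ term gives $\pi_0(\tilde g^2)\le C\lambda^{14}\mathcal D$. As $H\subseteq Y$, this proves (19).

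**Step 5: Conclusion.** Consider the measure $\varrho(x)\pi_0(\mathrm dx)P_{\rm DA}(x,\mathrm dy)$ on $A\times F$. By reversibility, the integral of $(g(x)-g(y))^2$ against it is at most $\mathcal D$. By (18) and reversibility, its first marginal is at least $(1-o(1))\kappa_\eta\pi_0$ on $A$, and its second marginal is at most $C\lambda^{-20}\pi_0$. Minkowski's inequality and (19) yield
$$(1-o(1))\,\kappa_\eta\int_A(g-c)^2\mathrm d\pi_0\le\big(\sqrt{\mathcal D}+C\lambda^{-3}\sqrt{\mathcal D}\big)^2 .$$
Hence $(g_A-c)^2\le(1+o(1))\,\mathcal D/(\kappa_\eta\pi_0(A))$.

Let $g^\circ$ equal $g_A$ on $A'$ and $c$ elsewhere. Then
$$Z\operatorname{Var}_\pi g^\circ\le\pi(A')(g_A-c)^2\le(1+o(1))\frac{\mathcal D}{\kappa_\eta\gamma},\qquad Z\,\pi\big((g-g^\circ)^2\big)\le C\lambda^{14}\mathcal D .$$
The second bound is negligible compared with the first, because $\kappa_\eta\gamma=\Lambda^{-1+o(1)}$. Since $g$ was arbitrary,
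$$\operatorname{gap}(P_{\rm DA})\ge(1-o(1))\,\kappa_\eta\gamma .$$
By (15) and (2), both $\operatorname{gap}(P_{\rm DA})/\operatorname{gap}(P)$ and $V(f,P)/V(f,P_{\rm DA})$ are at least $(1-o(1))\kappa_\eta$. Combining this with (16) and (17) proves the theorem. ∎

### A.5 Proof of Proposition 6

Both $Z$ and $\pi_0(\sqrt\varrho)$ are of exact order $1/\Lambda$. Since $\varrho\le1$, we have $M_{\rm DA}(x,\mathrm dy)\ge\varrho(y)\pi_0(\mathrm dy)=Z\pi(\mathrm dy)$. Hence $\operatorname{gap}(M_{\rm DA})\ge Z$ and $V(f,M_{\rm DA})\le2/Z$. A costly evaluation is made only after the first test succeeds, so
$$N(M_{\rm DA})=\frac1Z\iint\min\{\varrho(x),\varrho(y)\}\,\pi_0(\mathrm dx)\pi_0(\mathrm dy)\le\frac{\pi_0(\sqrt\varrho)^2}Z\le CZ .$$
This proves the first bound.

Now consider a stationary ESS transition, and set $\varepsilon=2\log(\Lambda)/\Lambda$. The height is below $\Lambda^{-2}$ with probability at most $\Lambda^{-2}/Z\le C/\Lambda$. Otherwise the slice lies within distance $\varepsilon$ of $\{-1,1\}$.

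In the latter case, a change of sign requires a proposal in the interval $O$ of length $2\varepsilon$ around $-\operatorname{sign}(x)$. Such a proposal has $|\theta|>1/(2+|v|)$. By Lemma 7(b), the probability of this is at most
$$\int2(2+|v|)\,|p^{-1}(O)|\,\pi_0(\mathrm dv)\le C\int_{\mathbb T}\min\Big\{1,\frac\varepsilon{|\sin\theta|}\Big\}\,\mathrm d\theta\le\frac{C\log^2\Lambda}\Lambda .$$
Thus $\mathcal E(P,f)\le C\log^2(\Lambda)/\Lambda$, and Theorem 1(a) gives $\mathcal E(P_{\rm DA},f)\le C\log^3(\Lambda)/\Lambda$. The second bound follows from (2), $\operatorname{Var}_\pi f=1$ and $N(P_{\rm DA})\ge1$. ∎
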